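# Generic uniqueness and Lipschitz shape dependence in 3D contact problems with small Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the static contact of a three-dimensional linearly elastic body with a rigid plane under the local, unregularized Coulomb law. The contact boundary and the elastic coefficients are smooth, and the material may be anisotropic. We assume that the frictionless contact zone stays away from the rim of the contact boundary. For an open and dense set of such data, with body forces in $L^4$, we prove that the continuous problem has exactly one finite-energy solution for all sufficiently small friction coefficients. This solution is a Lipschitz function of shape and load. The friction bound depends on the data and is locally uniform. On quasi-uniform meshes, all finite element solutions converge to this solution under a friction bound independent of the mesh size. For objectives continuous in the energy norm, discrete optimal shapes accumulate only at optimal shapes, provided the friction is small and the frictionless optimal shapes satisfy our nondegeneracy condition.

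## 1. Introduction

**Elastic body.** Let $\omega\subset\mathbb R^2$ be an open rectangle and $\Gamma\subset\omega$ a closed rectangle. Let $\mathcal A$ be a finite-dimensional subspace of $C^\infty(\bar\omega)$, for instance a space of Bézier surfaces. A design $\alpha\in\mathcal A$ with $\alpha<1$ defines the body
$$\Omega(\alpha)=\{(x,x_3): x\in\omega,\ \alpha(x)<x_3<1\}.$$
Its boundary consists of

- $\Gamma_u$, the top face, which is clamped;
- $\Gamma_p$, the lateral faces, which are loaded;
- $\Gamma_c$, the part of the bottom over $\Gamma$, which may touch the rigid plane $x_3=0$;
- the rest of the bottom, which is free.

The elasticity tensor is $C^\infty$, has the usual symmetries and is uniformly positive definite.

We stretch $\Omega(\alpha)$ vertically onto $\hat\Omega=\omega\times(0,1)$, whose points are written $X=(x,t)$. The Cartesian components $u_\tau=(u_1,u_2)$ and $u_\nu=u_3$ of the displacement are kept. On $V=\{u\in H^1(\hat\Omega)^3:u=0\text{ on }\Gamma_u\}$ this gives
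$$a_\alpha(u,\varphi)=\int_{\hat\Omega}\mathbb A_\alpha\nabla u:\nabla\varphi,\qquad \ell(\varphi)=\int_{\hat\Omega}f\cdot\varphi+\int_{\Gamma_p}p\cdot\varphi .$$
The form $a_\alpha$ is symmetric and coercive, with smooth coefficients. The **data** are $\pi=(\alpha,f,p)\in\mathcal A\times L^4(\hat\Omega)^3\times L^2(\Gamma_p)^3$.

**State problem.** Let $\mathcal F\ge0$ be the friction coefficient. One seeks $u\in V$, a friction force $q$ and a pressure $\lambda$, the last two in the dual of $H^{1/2}(\Gamma)$, such that
$$
\begin{aligned}
&a_\alpha(u,\varphi)=\ell(\varphi)+\langle q,\varphi_\tau\rangle+\langle\lambda,\varphi_\nu\rangle &&\forall\varphi\in V,\\
&g:=u_\nu+\alpha\ge0\ \text{ on }\Gamma,\qquad \lambda\ge0,\qquad \langle\lambda,g\rangle=0,\\
&\langle q,\varphi-u_\tau\rangle+\mathcal F\langle\lambda,|\varphi|-|u_\tau|\rangle\ge0&&\forall\varphi\in H^{1/2}(\Gamma)^2 .
\end{aligned}\tag{1}
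$$
Let $S(\pi)$ be the set of solutions $u$. The shape optimization problem is the mathematical program with equilibrium constraints
$$\text{minimize } J(\alpha,u)\quad\text{subject to}\quad u\in S(\pi(\alpha)),\quad\alpha\in U_{ad},\tag{2}$$
where $\pi(\alpha)$ consists of $\alpha$ and the loads acting on that design.

Beremlijski, Haslinger, Kočvara, Kučera and Outrata [1] solve a discretization of (2) by implicit programming; see also [9]. This approach needs a single-valued Lipschitz control-state map. The classical friction bound ensuring this tends to zero with the mesh size [11], so it gives no information about (1).

For the continuous problem, existence with small friction is due to Nečas, Jarušek and Haslinger [16] and was developed further in [8]. Plane problems with large friction are treated in [5]. Uniqueness can fail for large friction [13]. Renard [17] showed that a solution is unique if its friction direction is a multiplier of $H^{1/2}$ with norm at most $c/\mathcal F$. Hild and Renard [14] derived error estimates under the same hypothesis. That hypothesis concerns the unknown frictional solution. We know of no published theorem that verifies it for general three-dimensional bodies when the slip vanishes somewhere in the contact zone.

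We verify a form of it for generic data. It helps to sort the points of $\Gamma$ as the nodes are sorted in [1]:

| | $g=0,\ \lambda>0$ | $g=0,\ \lambda=0$ | $g>0$ |
|---|---|---|---|
| $u_\tau\ne0$ | $M_1$ | $M_2$ | $L$ |
| $u_\tau=0$ | $M_3$ | $M_4$ | $L$ |

The cases $L$, $M_1$, $M_2$ are simple. Points of $M_4$ in the frictionless state can be removed by a small change of the load. Points of $M_3$ cannot, since a zero of a plane vector field with nonzero index is stable.

Near such a point, friction is not a small perturbation. It changes $\nabla u$ by $O(\mathcal F)$ on each dyadic scale, hence by $O(1)$ at distance $e^{-c/\mathcal F}$. We follow this change by an ordinary differential equation. It shows that $\nabla u_\tau$ stays invertible until it is small compared with the pressure. From that scale on, a weighted energy estimate controls the friction direction.

Exponentially small stick zones appear in Spence's axisymmetric solution [18]. The idea of following a polynomial approximation from scale to scale comes from free boundary theory [3, 4].

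**Outline:**

(i) Implicit programming approach
(ii) Solution of the state problem
(iii) Analysis of the sticking points
(iv) Removal of $M_4$
(v) Discretization

## 2. Implicit programming approach

Fix data $\bar\pi$. Let $\bar u,\bar\lambda,\bar g$ describe the unique solution of (1) for $\mathcal F=0$. Assume that

- **(A1)** $\bar\lambda=0$ near $\partial\Gamma$, and $\bar g>0$ on $\partial\Gamma$.

Then $\bar u$ is continuous on $\Gamma$ (see Section 3), and the contact set $\bar C=\{\bar g=0\}$ is a compact subset of $\operatorname{int}\Gamma$. Assume further that, at every $z\in\bar C$ with $\bar u_\tau(z)=0$,

- **(A2)** $z$ is an interior point of $\bar C$, $\ \bar\lambda(z)>0$ and $\det\nabla_x\bar u_\tau(z)\neq0$;
- **(A3)** $\lambda_*(z):=\bar\lambda(z)+H_z(\nabla_x\bar u_\tau(z))\ne0$.

Near an interior point of $\bar C$ we have $\bar u\in W^{2,4}\subset C^{1,1/4}$ by [2], so the point values make sense. By (A2) there are finitely many points $z$. The function $H_z$ is defined in Proposition 5 and depends only on $\mathbb A_{\bar\alpha}(z)$.

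We call data satisfying (A1)–(A3) **nondegenerate**. Only the frictionless solution enters this definition.

**Theorem 1.** *Let $\bar\pi$ be nondegenerate. There are $\mathcal F_0>0$, $C>0$ and a neighborhood $\mathcal N$ of $\bar\pi$ such that, for $0\le\mathcal F\le\mathcal F_0$ and $\pi\in\mathcal N$, problem (1) has exactly one solution. Moreover,*
$$\|S(\pi)-S(\pi')\|_V\le C\big(\|\alpha-\alpha'\|_{C^1}+\|\ell-\ell'\|_{V'}\big)\qquad\text{for }\pi,\pi'\in\mathcal N .$$

**Theorem 2.** *The data satisfying (A1) form an open set. If $(\alpha,f,p)$ belongs to it, then $(\alpha,f',p)$ is nondegenerate for some $f'$ arbitrarily close to $f$ in $L^4$. Hence the conclusion of Theorem 1 holds around every point of an open and dense subset of this set.*

Near a nondegenerate design, (2) therefore reduces to minimizing $\Theta(\alpha)=J(\alpha,S(\pi(\alpha)))$, before any discretization. The main work lies in the next statement. We write $\|\cdot\|_s$ for $H^s$ norms on the boundary.

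**Proposition 3.** *Let $\bar\pi$ be nondegenerate and $\vartheta>0$. If $(\pi,\mathcal F)$ is close enough to $(\bar\pi,0)$, then (1) has a solution with $\|u\|_1+\|\lambda\|_0\le C$ for which there is $\xi:\Gamma\to\mathbb R^2$ satisfying*
$$|\xi|\le1,\qquad q=-\mathcal F\lambda\xi,\qquad \mathcal F(|u_\tau|-\xi\cdot u_\tau)\le g,\qquad \mathcal F\|\xi\varphi\|_{1/2}\le\vartheta\|\varphi\|_{1/2}\quad\forall\varphi .\tag{3}$$

*Proof of Theorem 1.* This is Renard's argument [17], with the gap used as an additional margin. Let $u$ be the solution from Proposition 3. Let $(u',q',\lambda')$ be any solution for $\pi'$. Put $e=u-u'$ and $\delta=\|\alpha-\alpha'\|_{C^1}+\|\ell-\ell'\|_{V'}$. The first line of (1) gives
$$c\|e\|_V^2\le\langle q-q',e_\tau\rangle+\langle\lambda-\lambda',e_\nu\rangle+C\delta\|e\|_V,\qquad \|\lambda-\lambda'\|_{-1/2}\le C(\|e\|_V+\delta).$$
The second line gives
$$\langle\lambda-\lambda',e_\nu\rangle\le-\langle\lambda',g\rangle+C\delta\|\lambda-\lambda'\|_{-1/2}.$$
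By the third line, (3) and $|u'_\tau|\ge\xi\cdot u'_\tau$,
$$-\langle q',e_\tau\rangle\le\mathcal F\langle\lambda',|u_\tau|-|u'_\tau|\rangle\le\langle\lambda',g\rangle+\mathcal F\langle\lambda',\xi\cdot e_\tau\rangle .$$
Finally $\langle q,e_\tau\rangle=-\mathcal F\langle\lambda,\xi\cdot e_\tau\rangle$. Adding these relations, we obtain
$$c\|e\|_V^2\le C(\vartheta\|e\|_V+\delta)(\|e\|_V+\delta).$$
For small $\vartheta$ this yields $\|e\|_V\le C\delta$. The case $\delta=0$ is uniqueness. ∎

## 3. Solution of the state problem

Only (A1) is used in this section. We rely on the standard pseudodifferential description of elliptic boundary problems [10]. Symbols and smoothing remainders depend continuously on $\alpha$, so all constants are uniform near $\bar\pi$.

Let $G_0$ map a force compactly supported in the bottom $\omega$ to the displacement it causes there. This is a symmetric classical pseudodifferential operator of order $-1$. It is coercive on $H^{-1/2}$ forces supported in a fixed compact set. Let $d_0$ be the displacement of the bottom caused by $\ell$ alone, plus $\alpha e_3$. By [2], $d_0\in W^{7/4,4}_{loc}(\omega)$.

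After scaling, regard $\bar\omega$ as a subset of $\mathbb T=\mathbb R^2/\mathbb Z^2$. Choose $\chi_0\in C_c^\infty(\omega)$ equal to $1$ near $\Gamma$, and set
$$G=\chi_0G_0\chi_0+(1-\chi_0)(1-\Delta)^{-1/2}(1-\chi_0),\qquad N=G^{-1},\qquad d=\chi_0d_0+\beta e_3 .$$
Then $N$ is classical of order $1$, symmetric and coercive on $H^{1/2}(\mathbb T)^3$. The function $\beta\ge0$ is fixed, smooth and zero on $\Gamma$. By (A1), we can choose it so that the third component of $\bar w=G(0,\bar\lambda)+\bar d$ is positive outside $\operatorname{int}\Gamma$. Thus $\bar w$ solves the frictionless problem on all of $\mathbb T$, and $\bar w=(\bar u_\tau,\bar g)$ on $\Gamma$.

Put $|v|_\varepsilon=(|v|^2+\varepsilon^2)^{1/2}$ for $0<\varepsilon\le1$.

**Proposition 4.** *For $(\pi,\mathcal F)$ near $(\bar\pi,0)$ there is $w=(v,g)$ with $\|w\|_{5/4}\le C$ such that $(q,\lambda)=N(w-d)$ satisfies*
$$g\ge0,\qquad\lambda\ge0,\qquad g\lambda=0,\qquad q=-\mathcal F\lambda\xi_\varepsilon,\qquad \xi_\varepsilon:=v/|v|_\varepsilon .\tag{4}$$
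*As $(\pi,\mathcal F)\to(\bar\pi,0)$, we have $w\to\bar w$ uniformly and in $H^1$, and $\lambda\to\bar\lambda$ in $L^2$. All of this is uniform in $\varepsilon$.*

*Proof.* We use the translation method of [16, 8]. For a given slip bound $\gamma\ge0$, let $w$ minimize
$$\tfrac12\langle N(w-d),w-d\rangle+\mathcal F\int\gamma|v|_\varepsilon\quad\text{subject to } g\ge0 .$$
Comparison with $0$ bounds $\|w\|_{1/2}$. Let $\delta_hw=w(\cdot+h)-w$, and add the variational inequalities for $w$ and its translate. The commutator of $N$ with the translation is $O(|h|)$ from $H^{1/2}$ to $H^{-1/2}$, and $d\in H^{3/2}$. Hence
$$c\|\delta_hw\|_{1/2}^2\le C\min(|h|^2,1)-\mathcal F\int\delta_h\gamma\;\delta_h|v|_\varepsilon .$$
For smooth $\gamma$ this gives $w\in H^{3/2}$. Integration against $|h|^{-7/2}dh$ and Parseval's identity then give
$$\|w\|_{5/4}^2\le C+C\mathcal F\|\gamma\|_{1/4}\,\big\||v|_\varepsilon\big\|_{5/4}.$$
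The absolute value is bounded on $H^s$ for $0<s<3/2$ [6]. Also, $|v|_\varepsilon$ is a constant multiple of $\int_{S^2}|(v,\varepsilon)\cdot\sigma|\,d\sigma$. So $\||v|_\varepsilon\|_{5/4}\le C(1+\|v\|_{5/4})$, and
$$\|w\|_{5/4}+\|\lambda\|_{1/4}\le C_1(1+\mathcal F\|\gamma\|_{1/4}).$$
The map $\gamma\mapsto w$ is Lipschitz from $L^2$ to $H^{1/2}$, so this bound extends to all nonnegative $\gamma\in H^{1/4}$.

If $2C_1\mathcal F\le1$, the map $\gamma\mapsto\lambda$ preserves $\{\gamma\ge0:\|\gamma\|_{1/4}\le2C_1\}$. This set is convex and compact in $L^2$, and the map is continuous on it. Schauder's theorem gives (4). Comparing the variational inequalities for $w$ and $\bar w$ gives convergence in $H^{1/2}$, and interpolation gives the rest. ∎

By uniform convergence, $(q,\lambda)$ is supported in a small neighborhood of $\bar C$. The first line of (1) therefore defines $u\in V$ with $u_\tau=v$ and $u_\nu+\alpha=g$ on $\Gamma$, and $u\to\bar u$ in $V$.

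*Remark.* For $\mathcal F=0$ the proof shows that (A1) is an open condition and that $\bar w\in H^{3/2}$. In particular, $\bar u\in H^2$ near $\operatorname{int}\Gamma$.

## 4. Analysis of the sticking points

We now study the solutions of (4) near a point $z$ as in (A2) and (A3). Parameters are chosen in the following order:

1. a small $\eta$;
2. a much smaller $\kappa$;
3. a large integer $k_0$;
4. a neighborhood of $(\bar\pi,0)$ for $(\pi,\mathcal F)$, on which in particular $\mathcal F\le\kappa^3$.

Constants $c,C$ depend only on $\bar\pi$. Constants $c',C'$ may also depend on $\eta,\kappa,k_0$. None of them depends on $\pi$, $\mathcal F$ or $\varepsilon$.

### 4.1. The limiting flow

Let $n(\zeta)$ be the principal symbol of $N$ at $z$ for the design $\bar\alpha$. It is Hermitian and positive definite, and $n(-\zeta)=\overline{n(\zeta)}$. Let $E$ and $E_\nu$ be the inverse Fourier transforms of $n_{\tau\tau}^{-1}$ and $n_{\nu\tau}n_{\tau\tau}^{-1}$, restricted to $\mathbb R^2\setminus\{0\}$. They are smooth and homogeneous of degrees $-1$ and $-2$. The even part of $E$ is
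$$E^+(y)=\tfrac1{2\pi}\operatorname{Re}\,n_{\tau\tau}^{-1}(y^\perp),$$
which is symmetric and positive definite. For a $2\times2$ matrix $A\ne0$ put $\theta_A(y)=Ay/|Ay|$ and
$$\Psi(A)e_j=\int_{S^1}\partial_jE(\sigma)\,\theta_A(\sigma)\,d\sigma,\qquad \Psi_\nu(A)=\int_{S^1}E_\nu(\sigma)\,\theta_A(\sigma)\,d\sigma .$$
These functions are bounded, continuous and homogeneous of degree $0$. They are smooth on invertible matrices.

**Proposition 5.** *(a) There is a Lipschitz function $\Phi$, homogeneous of degree one, with $|A|\le\Phi(A)\le C|A|$ and*
$$\Phi(A+s\Psi(A))\le\Phi(A)-cs\qquad\text{for }0\le s\le c|A| .$$
*(b) If $A(0)$ is invertible, the solution of $A'=\Psi(A)$ reaches $0$ at a finite time $s_*$ and is invertible before that time.*

We define $H_z(A(0))=\int_0^{s_*}\Psi_\nu(A(s))\,ds$.

*Proof.* Since $\theta_A$ is odd, $E$ may be replaced by $E^+$. Integrate by parts over an annulus. The boundary terms cancel by homogeneity. For invertible $A$ this gives
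$$\Psi(A)=-M(A)A,\qquad M(A)=\int_{S^1}\frac{E^+(\sigma)\,\theta_A^\perp\otimes\theta_A^\perp}{|A\sigma|}\,d\sigma ,$$
and therefore
$$\frac c{|A|}\le\operatorname{tr}M(A)\le\frac C{|A|}\log\frac{2|A|^2}{|\det A|}.\tag{5}$$
For $A=a\otimes b$ with unit vectors $a,b$, the same computation gives $\Psi(A)=-4\,(E^+(b^\perp)a)\otimes b$.

(a) Let $|A|=1$. Let $D(A)=\operatorname{cof}A:\Psi(A)$ be the derivative of the determinant along $\Psi$. It is continuous, equals $-\operatorname{tr}M\,\det A$ for invertible $A$, and vanishes for singular $A$. By the rank-one formula, there are $c_1,\delta_1>0$ with $2A:\Psi(A)\le-3c_1$ whenever $|\det A|\le\delta_1$.

Put $\Phi^2=|A|^2+K|\det A|$. By (5), for large $K$ the derivative of $\Phi^2$ along $\Psi$ is at most $-3c_1$ at every invertible $A$ of norm one. This gives the claim on each set $|\det A|\ge\delta_2>0$. Choose $\delta_2\le\delta_1$ so that $K|D(A)|\le c_1$ for $|\det A|\le\delta_2$. On that set
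$$\Phi^2(A+s\Psi)\le\Phi^2(A)-2c_1s+Cs^2,$$
which completes (a).

(b) By (a), the maximal interval on which $A(s)$ is invertible is finite. Since $\Psi$ is bounded, $A(s)$ tends to a singular matrix. If this limit were nonzero, then $l=-\log|\det A|$ would satisfy $0\le l'\le C(1+|l|)$ by (5). So $l$ would stay bounded, a contradiction. ∎

*Example.* Let the material be isotropic, with shear modulus $\mu$ and Poisson ratio $\nu_P$, and let $\nabla\bar\alpha(z)=0$. Then $n_{\nu\tau}$ is the symbol of $b\operatorname{div}$, where $b=2\mu(1-2\nu_P)/(3-4\nu_P)$. Hence $H_z(A)=-b\operatorname{tr}A$, and (A3) reads $\bar\lambda(z)\ne b\operatorname{div}_x\bar u_\tau(z)$.

### 4.2. The contact does not open

For a center $x$ put $r_k=2^{-k}$ and $B_k=B(x,r_k)$, so that $B_0=\mathbb T$. We use the following notation:

- $[\varphi]_k$ is the root mean square of $\varphi$ on $B_k$;
- $\operatorname{osc}_k\varphi$ is the minimum of $[\varphi-a]_k$ over constants $a$;
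- $\lambda_k$ is the mean of $\lambda$ on $B_k$.

Let $T$ be a classical operator of order $0$ with kernel $\mathcal K$. Boundedness on $L^2$ and the estimates $|\nabla_x^i\mathcal K|\le C|x-y|^{-2-i}$, $i=0,1$, give
$$\Big[T\varphi-\int_{\mathbb T\setminus B_k}\mathcal K(x,y)\varphi(y)\,dy\Big]_k\le C\sum_{j\le k}2^{j-k}[\varphi]_j .\tag{6}$$

The next proposition needs less than (A2). This will be used in Section 5.

**Proposition 6.** *Assume (A1). Let $z\in\operatorname{int}\Gamma$ and $\lambda^\circ>0$, and suppose that*
$$[\bar\lambda-\lambda^\circ]_k+[\nabla\bar g]_k+[\bar g]_k/r_k\to0$$
*on the balls centered at $z$. With the parameters chosen as above, $g=0$ on $B(z,4r_{k_0})$. For all centers in this disc and all $k\ge k_0$,*
$$\operatorname{osc}_k\lambda+[\nabla g]_k\le\kappa\lambda_k,\tag{7}$$
$$2^{-1/16}\le\frac{\lambda_{k+1}}{\lambda_k}\le2^{1/16},\quad \lambda_k\ge cr_k^{1/16},\quad r_k^{1/4}\le\kappa^2\lambda_k,\quad \sum_{j\le k}2^{j-k}[q]_j\le C\mathcal F\lambda_k .\tag{8}$$

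*Proof.* By the hypothesis and Proposition 4, we can arrange that (7) holds at $k_0$, that $\lambda_{k_0}$ is close to $\lambda^\circ$, and that
$$[\lambda]_j\le C\quad(j\le k_0),\qquad \sum_{j\le k_0}2^{j-k_0}[g]_j/r_j\le\kappa^2\lambda_{k_0}.$$

Suppose (7) holds from $k_0$ to $k$. Then $|\lambda_{j+1}-\lambda_j|\le2\kappa\lambda_j$ for $k_0\le j\le k$. Together with $|q|\le\mathcal F\lambda$, this gives (8) up to $k$.

By Chebyshev's inequality, $\{g>0\}\subset\{\lambda=0\}$ fills at most a fraction $\kappa^2$ of each such $B_j$. The Sobolev–Poincaré inequality from $W^{1,1}$ to $L^2$ gives $[g]_j\le C\kappa r_j[\nabla g]_j$. Consequently
$$\sum_{j\le k}2^{j-k}\frac{[g]_j}{r_j}\le C\kappa^2\lambda_k,\qquad r_k^{-3}\int_{B_k}g\le C\kappa^3\lambda_k .\tag{9}$$

The third row of $w=G(q,\lambda)+d$ can be written as
$$\lambda=N_0g+T_0q+\rho_0 .$$
Here $N_0=G_{33}^{-1}$, the operator $T_0$ has order $0$, and $\rho_0$ is bounded in $W^{3/4,4}\subset C^{1/4}$. Let $\varphi\ge0$ be a standard cutoff supported in $B_k$ and equal to $1$ on $B_{k+1}$. Split $g=g'+g''$ with $g'=g1_{B_{k-1}}$. Then
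$$\varphi\lambda=N_0(\varphi g)+\varphi\,(N_0g''+T_0q+\rho_0)-(N_0\varphi-\varphi N_0)g' .$$
The commutator has norm at most $C/r_k$ on $L^2$ [7]. The kernel of $N_0$ has gradient $O(|x-y|^{-4})$. So (6), (8) and (9) yield a constant $a$ and a function $b$ with
$$\varphi\lambda=N_0(\varphi g)+a\varphi+b,\qquad\|b\|_0\le C\kappa^2r_k\lambda_k .\tag{10}$$
Testing with $\varphi$ shows that $|a|\le C\lambda_k$.

Now test (10) with $(-\Delta)^{1/2}(\varphi g)$. The functions $\varphi\lambda$ and $\varphi g$ are nonnegative with zero product. By positivity of the Poisson semigroup, the left side is at most $0$. Gårding's inequality, (9) and $|(-\Delta)^{1/2}\varphi|\le C/r_k$ give
$$\|\nabla(\varphi g)\|_0^2\le C\Big(\|\varphi g\|_0^2+\frac{|a|}{r_k}\int_{B_k}g+\|b\|_0^2\Big)\le C\kappa^3r_k^2\lambda_k^2 .$$
Inserting this in (10), we get
$$\operatorname{osc}_{k+1}\lambda+[\nabla g]_{k+1}\le C\kappa^{3/2}\lambda_k\le\kappa\lambda_{k+1}.$$
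The induction is complete. If $g(x)>0$, then $\lambda$ would vanish near $x$, contrary to (8). ∎

### 4.3. The gradient from scale to scale

We return to a point $z$ satisfying (A2) and (A3). Inside the body put
$$(P,\Lambda)=-(\mathbb A_\alpha\nabla u)e_3,\qquad A=\nabla_xu_\tau,\qquad R=(\nabla_x(u_\nu+\alpha),P),\qquad Y=(A,\Lambda,R).$$
The boundary values of $P$ and $\Lambda$ are $q$ and $\lambda$. By ellipticity, $|\nabla u|\le C(|Y|+1)$.

One application of Proposition 6, with a fixed $\kappa$, gives a fixed disc around $z$ on which $g=0$. Near this disc, $u$ solves a coercive boundary problem with $u_\nu=-\alpha$ and tangential traction $q$. A local Poisson operator [10] and the $W^{2,4}$ estimates [2] give, on a fixed half-ball,
$$Y(X)=\rho(X)+\int\mathcal K(X,y)q(y)\,dy,\qquad|\nabla_X^i\mathcal K|\le C|X-y|^{-2-i}\ \ (i=0,1),\qquad\|\rho\|_{C^{1/4}}\le C.\tag{11}$$
Since $u\to\bar u$ in $V$ and $q\to0$ in $L^2$, the function $\rho$ tends uniformly to the frictionless field $\bar Y$.

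The boundary value of (11) is $\rho+Tq$, with $T$ classical of order $0$. The kernel of $T$ is $\mathcal K_0(x,x-y)+O(|x-y|^{-1})$, where $\mathcal K_0(x,\cdot)$ is homogeneous of degree $-2$ with mean zero on circles. At $x=z$ and $\alpha=\bar\alpha$, the $A$ and $\Lambda$ components of $\mathcal K_0$ are $\nabla E$ and $E_\nu$. Define
$$Y_k(x)=(A_k,\Lambda_k,R_k)=\rho(x)+\int_{\mathbb T\setminus B_k}\mathcal K(x,y)q(y)\,dy .$$

**Proposition 7.** *Let $x\in B(z,2r_{k_0})$, $k\ge k_0$, $y\in B_k$ and $0<t\le r_k$. Then*
$$|\Lambda_k-\lambda_k|+|R_k|\le C\kappa\lambda_k,\qquad|Y_{k+1}-Y_k|\le C\mathcal F\lambda_k,\tag{12}$$
$$|Y(y,t)-Y_k|\le C\kappa\lambda_k(r_k/t)^{1/16},\qquad|v(y)-v(x)-A_k(y-x)|\le C\kappa\lambda_kr_k,\tag{13}$$
$$\sum_{j\ge k}|Y_{j+1}-Y_j|\le C\mathcal F\lambda_k\Big(1+\frac{r_k(|A_k|+\lambda_k)}{|v(x)|_\varepsilon}\Big).\tag{14}$$
*If $A_k\ne0$, then*
$$(A,\Lambda)_{k+1}-(A,\Lambda)_k=\mathcal F\lambda_k\log2\,\Big((\Psi,\Psi_\nu)(A_k)+O\big(\kappa+\sqrt{\epsilon_k}\big)\Big),\qquad \epsilon_k=\frac{\kappa\lambda_k+|v(x)|_\varepsilon/r_k}{|A_k|}.\tag{15}$$

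*Proof.* By (6) and (8), $[Y-Y_k]_k\le C\kappa\lambda_k$ on the boundary, where $R=(0,q)$. This gives the first part of (12). The second follows from the kernel bound.

For $r_{k+1}\le t\le r_k$, split the integral in (11) at $B_{k-1}$. Then (8) gives $|Y(y,t)-Y_k(x)|\le C\kappa\lambda_k$. This estimate and (12) hold for all centers in $B(z,4r_{k_0})$. In particular $|Y_k(y)-Y_k(x)|\le C\kappa\lambda_k(x)$. Apply the estimate at the center $y$ and the scale $t$, and sum the increments in (12). This proves the first part of (13). The second follows by integrating $\nabla u$ from $x$ up to height $r_k$, across, and down to $y$. On the two vertical segments, $\partial_tu$ is a smooth affine function of $Y$, so the leading terms cancel up to $C\kappa\lambda_kr_k+Cr_k^2(1+|Y_k|)$. The last term is absorbed, because $|Y_k|\le Cr_k^{-1/16}$ by (8) and (12).

For (15), we use $\big|a/|a|-b/|b|\big|\le2|a-b|/|b|$ in $\mathbb R^3$. By (13),
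$$|\xi_\varepsilon(y)-\theta_{A_k}(y-x)|\le\min\Big(2,\frac{C\epsilon_kr_k|A_k|}{|A_k(y-x)|}\Big).$$
The mean of the right side over $B_k$ is at most $C\sqrt{\epsilon_k}$. Now $Y_{k+1}-Y_k$ is the integral of $\mathcal Kq$ over $B_k\setminus B_{k+1}$. In it, replace $q$ by $\mathcal F\lambda_k\theta_{A_k}(x-y)$, and $\mathcal K$ by its principal part frozen at $(z,\bar\alpha)$. This gives (15).

For (14), put $o_j=\sup_{B_j}|\xi_\varepsilon-\xi_\varepsilon(x)|$. Apply (6) to $q$ minus its mean on $B_j$, and recall that $T$ maps constants to smooth functions. With (4), this gives
$$\operatorname{osc}_j\lambda\le Cr_j^{1/4}+C\sum_{i\le j}2^{i-j}\operatorname{osc}_iq,\qquad\operatorname{osc}_jq\le\mathcal F(\operatorname{osc}_j\lambda+\lambda_jo_j).$$
Sum over a finite range $j\ge k$, use (8), and absorb the term with the factor $C\mathcal F$. We obtain
$$\sum_{j\ge k}\operatorname{osc}_jq\le C\mathcal F\Big(\lambda_k+\sum_{j\ge k}\lambda_jo_j\Big).$$
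By (13), $o_j\le Cr_j(|A_j|+\lambda_j)/|v(x)|_\varepsilon$. By (8) and (12), both $\lambda_j$ and $|A_j|+\lambda_j$ grow at most by a factor $C2^{(j-k)/16}$. Finally, since $\mathcal K_0$ has mean zero,
$$|Y_{j+1}-Y_j|\le C\operatorname{osc}_jq+C\mathcal Fr_j\lambda_j .$$
Summation gives (14). ∎

### 4.4. Sliding zone and core

By (A2), $\bar u_\tau$ has index $\pm1$ at $z$. By uniform convergence, $v$ has a zero $x_0$ that tends to $z$ as $(\pi,\mathcal F)\to(\bar\pi,0)$.

**Proposition 8.** *There is $m\ge k_0$ such that*
$$|\nabla\xi_\varepsilon(y)|\le C'/|y-x_0|\qquad\text{for }r_m/4\le|y-x_0|\le r_{k_0}.\tag{16}$$
*Moreover, one of the following holds.*

*(a) The bound (16) also holds in $B(x_0,r_m)$.*

*(b) In the cylinder $Z=B(x_0,r_m)\times(0,r_m)$,*
$$|A|+|R|\le4\eta\Lambda,\qquad\Lambda\ge ct^{1/16},\tag{17}$$
*and $\Lambda$ lies between two positive constants that may depend on $\varepsilon$.*

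*Proof. Step 1: following the flow.* Let $(A(s),\Lambda(s))$ solve $(A,\Lambda)'=(\Psi,\Psi_\nu)(A)$, starting from $(\nabla_x\bar u_\tau(z),\bar\lambda(z))$. It ends at $(0,\lambda_*)$. Put $\eta_1=\eta|\lambda_*|/4$, which is positive by (A3). Define $s^\circ<s_*$ by $\Phi(A(s^\circ))=\eta_1/2$. By Proposition 5, $A([0,s^\circ])$ is a compact set of invertible matrices, and $(\Psi,\Psi_\nu)$ is Lipschitz near it.

Take $x_0$ as the center. Let $m$ be the first $k\ge k_0$ with
$$\Phi(A_k)\le\eta_1\quad\text{or}\quad\varepsilon\ge\kappa r_k .$$
For $k<m$, (15) is an Euler step of length $\mathcal F\lambda_k\log2$. As long as $\Lambda_k$ is bounded, its error per unit time is $O(\sqrt{\kappa/\eta})$. The initial value tends to $(A(0),\Lambda(0))$ as $(\pi,\mathcal F)\to(\bar\pi,0)$.

Let $s_k$ be the sum of the step lengths before $k$. By the discrete Gronwall lemma, $(A_k,\Lambda_k)$ is as close as we wish to $(A(s_k),\Lambda(s_k))$ while $k\le m$ and $s_k\le s^\circ$. The steps are small, so the index $m$ is reached before time $s^\circ$. Hence, for $k_0\le k\le m$, we have $|Y_k|\le C$, and $|A_k^{-1}|$ is bounded in terms of $\eta$ alone.

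*Step 2: the sliding zone.* Let $k_0\le k\le m$ and $r_k/4\le|y-x_0|\le r_k$. By (13), $|v(y)|\ge c'r_k$. Then (14) at the center $y$ bounds every $Y_j(y)$ with $j\ge k$. By (13), $|\nabla v|\le C'$ on this annulus. Since $|\nabla\xi_\varepsilon|\le|\nabla v|/|v|_\varepsilon$, (16) follows.

If $\varepsilon\ge\kappa r_m$, then $|v|_\varepsilon\ge\kappa r_m$ everywhere, and the same argument gives (a).

*Step 3: the core.* Otherwise $\Phi(A_m)\le\eta_1$. Proposition 5(a) gives $s_*-s_m\le C\eta_1$, so $|\Lambda_m-\lambda_*|\le C\eta_1$. Since $\Lambda_m>0$, we must have $\lambda_*>0$ and $\Lambda_m\ge\lambda_*/2$. By (13), $\Phi(A_m)\le\eta\Lambda_m$ at every center $x\in B(x_0,r_m)$.

Fix such a center. Let $k_*$ be the first $k\ge m$ with $|v(x)|_\varepsilon\ge\kappa r_k\lambda_k$. By (8), $k_*$ is bounded uniformly in $x$ for fixed $\varepsilon$. We claim that
$$\Phi(A_k)\le2\eta\Lambda_k\qquad\text{for }m\le k\le k_* .$$
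Suppose this holds for some $k<k_*$. If $\Phi(A_k)\le\eta\Lambda_k$, it holds for $k+1$ by (12). If not, then $\epsilon_k\le C\kappa/\eta$, and (15) with Proposition 5(a) gives
$$\Phi(A_{k+1})\le2\eta\Lambda_k-c\mathcal F\lambda_k\le2\eta(\Lambda_k-C\mathcal F\lambda_k)\le2\eta\Lambda_{k+1}.$$
This proves the claim. By (14), the total variation of $Y_k$ for $k\ge k_*$ is at most $C\mathcal F\lambda_{k_*}/\kappa\le C\kappa^2\lambda_{k_*}$. Now (8), (12) and (13) give (b). ∎

We need no description of the stick zone inside the core. Instead, we estimate the ratio $\Xi=-P/\Lambda$, whose boundary value is $\mathcal F\xi_\varepsilon$. By (17), $|\Xi|\le4\eta$.

**Proposition 9.** *In case (b), every smooth $\varphi$ vanishing near the top and the side of $Z$ satisfies*
$$\|\varphi\nabla\Xi\|_{L^2(Z)}\le C\eta\,\|\nabla\varphi\|_{L^2(Z)} .$$

*Proof.* Put $\hat u=u+\alpha e_3$, so that $\hat u_\nu=0$ on the bottom of $Z$.

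We first check that $u$ is locally $H^2$ up to the bottom, for fixed $\varepsilon$. By (b), $\nabla u$ is bounded, so $\xi_\varepsilon$ is Lipschitz. Extend $\xi_\varepsilon$ independently of $t$. Test the difference of the equation and its horizontal translate with
$$\varphi^2\big(\delta_h\hat u+\mathcal F(\xi_\varepsilon\cdot\delta_hu_\tau)e_3\big).$$
The boundary term is $-\mathcal F\int\varphi^2\lambda(\cdot+h)\,\delta_h\xi_\varepsilon\cdot\delta_hv$, which is at most $0$. For small $\mathcal F$, coercivity gives $\|\varphi\nabla\delta_hu\|_{L^2}=O(|h|)$. The equation supplies $\partial_t^2u$.

Now put
$$W_i=\partial_i\hat u\ \ (i=1,2),\qquad\mathfrak f=|f|+\Lambda+1,\qquad\mathfrak h=|\nabla W_1|+|\nabla W_2|+\mathfrak f,\qquad\psi=\varphi/\Lambda .$$
The equation gives $|\nabla^2u|\le C\mathfrak h$. Together with (17), this gives
$$|\nabla\Lambda|+\Lambda|\nabla\Xi|\le C\mathfrak h,\qquad|W_i|\le4\eta\Lambda,\qquad|W_i||\nabla\psi|\le C\eta\,(|\nabla\varphi|+|\psi|\mathfrak h).\tag{18}$$
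Differentiate the equation in $x_i$ and test it with
$$\phi=\psi^2W_i+\psi^2(\Xi\cdot W_{i,\tau})e_3 .$$
The second summand cancels the derivative of the pressure in $\partial_iq$. The boundary term is therefore
$$\langle\partial_iq+\mathcal F\xi_\varepsilon\partial_i\lambda,\psi^2\partial_iv\rangle=-\mathcal F\int\psi^2\lambda\,\partial_i\xi_\varepsilon\cdot\partial_iv\le0 .$$
Hence $\int\mathbb A_\alpha\nabla W_i:\nabla\phi\le C\int\mathfrak f\,|\nabla\phi|$. By (18),
$$|\nabla(\psi^2\,\Xi\cdot W_{i,\tau})|\le C\eta|\psi|(|\psi|\mathfrak h+|\nabla\varphi|),\qquad|\nabla\phi|\le C|\psi|(|\psi|\mathfrak h+\eta|\nabla\varphi|).$$

Let $I$, $I_f$ and $I_\varphi$ be the $L^2(Z)$ norms of $\psi\mathfrak h$, $\psi\mathfrak f$ and $\nabla\varphi$. They are finite. Use coercivity and the identity
$$a_\alpha(\psi W,\psi W)=a_\alpha(W,\psi^2W)+\int\mathbb A_\alpha(W\otimes\nabla\psi):(W\otimes\nabla\psi).$$
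Summing over $i$, we obtain
$$I^2\le C\eta I(I+I_\varphi)+C\eta^2(I+I_\varphi)^2+CI_f(I+\eta I_\varphi)+CI_f^2 .$$
For small $\eta$ this gives $I\le C(\eta I_\varphi+I_f)$.

Finally, $1/\Lambda\le Ct^{-1/16}\in L^{12}$ and $f\in L^4$. So $\|\mathfrak f/\Lambda\|_{L^3(Z)}\le\eta$ once $k_0$ is large, and $I_f\le\eta\|\varphi\|_{L^6}\le C\eta I_\varphi$. Since $|\varphi\nabla\Xi|\le C|\psi|\mathfrak h$, the claim follows. ∎

### 4.5. Proof of Proposition 3

Choose $\chi\in C_c^\infty(\operatorname{int}\Gamma)$ with $0\le\chi\le1$ and $\chi=1$ near $\bar C$. Take its support so small that the points $z$ are the only zeros of $\bar u_\tau$ in it. For each $z$, let $\chi_k$ be a standard cutoff in $\mathbb R^3$, supported in $B(x_0,r_k/2)$ and equal to $1$ on $B(x_0,r_k/4)$. Write
$$\chi\xi_\varepsilon=\Big(\chi-\sum_z\chi_{k_0}\Big)\xi_\varepsilon+\sum_z(\chi_{k_0}-\chi_m)\xi_\varepsilon+\sum_z\chi_m\xi_\varepsilon .$$
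We estimate each term as a multiplier of $H^{1/2}$.

On the support of the first term, $|v|\ge c'$. This term is therefore bounded in $H^{5/4}$, and its multiplier norm is at most $C'$.

Each term of the first sum is bounded and has gradient at most $C'/|x-x_0|$. Multiplying by a cutoff in $t/|x-x_0|$ gives a bounded extension with gradient at most $C'/|X-x_0|$. By Hardy's inequality in three dimensions, the extension multiplies $H^1$. So the term has multiplier norm at most $C'$. The same applies to $\chi_m\xi_\varepsilon$ in case (a).

In case (b), $\mathcal F\chi_m\xi_\varepsilon$ is the trace of $\chi_m\Xi$. Proposition 9 and Hardy's inequality give $\|\chi_m\Xi\varphi\|_{H^1}\le C\eta\|\varphi\|_{H^1}$.

Altogether,
$$\mathcal F\|\chi\xi_\varepsilon\varphi\|_{1/2}\le(C\eta+C'\mathcal F)\|\varphi\|_{1/2}\le\vartheta\|\varphi\|_{1/2},$$
if first $\eta$ and finally $\mathcal F$ are small enough.

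Let $\varepsilon\to0$ along a subsequence. Then $w$ converges uniformly and in $H^1$, $\lambda$ converges in $L^2$, and $\chi\xi_\varepsilon$ converges weakly* in $L^\infty$ to some $\xi$. The multiplier bound passes to the limit, as do the unilateral conditions.

Where $\chi=1$ we have $\xi\cdot v=|v|$, and this set contains the support of $\lambda$. So $q=-\mathcal F\lambda\xi$, and the limit solves (1). On the rest of $\Gamma$ we have $g\ge c\ge2\mathcal F|v|$. This proves (3). ∎

## 5. Removal of $M_4$

*Proof of Theorem 2.* Openness was shown in Section 3. For density we modify the frictionless solution and read off the new body force.

We use the trace theorem in the following form. Any compactly supported displacement in $W^{7/4,4}(\omega)$ and traction in $W^{3/4,4}(\omega)$ are attained by a field in $W^{2,4}(\hat\Omega)$ that vanishes near the top and the lateral faces. For supports in a fixed compact set, this *lifting* is bounded. Small boundary data thus cost a small change of $f$ in $L^4$.

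*Step 1: a horizontal shift.* For almost every $z\in\bar C$ the following hold:

- $z$ is an $L^2$ Lebesgue point of the trace of $\nabla\bar u$;
- $\bar g$ and $\bar u_\tau$ are differentiable at $z$, with $\nabla\bar g(z)=0$;
- $\int_{B^+(z,r)}|\nabla^2\bar u|^2=O(r^2)$, where $B^+$ denotes a half-ball.

The last property is the usual density theorem for an integrable function with respect to two-dimensional Hausdorff measure.

The plane map $\bar u_\tau\in H^{3/2}\subset W^{1,4}$ sends null sets to null sets and obeys the area formula [15]. So, for almost every $a\in\mathbb R^2$, the field $\bar u_\tau+a$ has finitely many zeros in $\bar C$. Each of them has the three properties above and an invertible gradient.

Take such an $a$ small. Add a smooth lifting of the displacement $\chi_0(a,0)$ with zero traction. This leaves $\bar g$ and $\bar\lambda$ unchanged. Call the new frictionless solution $\bar u$ again, and treat its zeros $z\in\bar C$ separately.

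*Step 2: $\bar\lambda(z)>0$.* Proposition 6 with $\mathcal F=0$ shows that $z$ is interior to $\bar C$. So (A2) holds. If $\lambda_*(z)=0$, add a lifting with zero displacement and a small nonnegative smooth pressure. Choose this pressure positive at $z$ and supported in a small contact disc around $z$. Then (A3) holds as well.

*Step 3: $\bar\lambda(z)=0$.* Put $A=\nabla_x\bar u_\tau(z)$. Let $\tilde u$ be a smooth field which, on the bottom near $z$, has tangential part $A(x-z)$, zero gap and zero traction. Then $U=\bar u-\tilde u$ vanishes at $z$, and the trace of $\nabla U$ has Lebesgue value $0$ there. The Poincaré, trace and Sobolev inequalities on dyadic half-balls give
$$\|\nabla U\|_{L^4(B^+(z,r))}\le Cr^{5/4},\qquad\sup_{B^+(z,r)}|U|\le Cr^{3/2}.$$

Let $\varphi$ be a standard cutoff at scale $r$ around $z$, and replace $\bar u$ by $\bar u-\varphi U$. The body force changes in $L^4$ by at most $\|f\|_{L^4(B^+(z,r))}+Cr^{1/4}$.

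The traction becomes $(0,(1-\varphi)\bar\lambda)$ plus the trace of $\mathbb A_\alpha(U\otimes\nabla\varphi)e_3$. This last field is $O(r^{1/4})$ in $W^{1,4}$. We remove its trace by a lifting with zero displacement.

The new gap is $(1-\varphi)\bar g$, so the unilateral conditions still hold. The new slip is $A(x-z)+(1-\varphi)U_\tau$. For small $r$, its only zero in $B(z,r)$ is $z$.

Finally, use a lifting with zero traction to add a small nonnegative smooth gap, positive at $z$ and supported where $\varphi=1$. Now $z$ lies outside the contact set.

After finitely many such changes, the data are nondegenerate. The change of $f$ is arbitrarily small, and $\alpha$ and $p$ are unchanged. The union of the open neighborhoods from Theorem 1 is the required open and dense set. ∎

## 6. Discretization

Let $V_h\subset V$ consist of continuous piecewise linear fields on a shape-regular, quasi-uniform family of tetrahedral meshes resolving $\Gamma$. As in [1], the contact law is imposed at the nodes $x_i\in\Gamma$:
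$$
\begin{aligned}
&a_\alpha(u_h,\varphi)=\ell(\varphi)+\sum_i\big(q^i\cdot\varphi^i_\tau+\lambda^i\varphi^i_\nu\big)\qquad\forall\varphi\in V_h,\\
&0\le\lambda^i\perp u^i_{h,\nu}+\alpha(x_i)\ge0,\qquad -q^i\in\mathcal F\lambda^i\,\partial|\cdot|(u^i_{h,\tau}).
\end{aligned}\tag{19}
$$
Solutions exist for every $\mathcal F$, by Brouwer's theorem applied to the slip bound [11]. The following estimate adapts the idea of [14] to (19).

**Theorem 10.** *Let $\bar\pi$ be nondegenerate. There are $\mathcal F_0>0$, $C$ and a neighborhood $\mathcal N$ of $\bar\pi$, all independent of $h$, such that for $\mathcal F\le\mathcal F_0$ and $\pi\in\mathcal N$ every solution of (19) satisfies*
$$\|u_h-S(\pi)\|_V\le C\Big(h^{1/2}+\inf_{\varphi\in V_h}\|\varphi-S(\pi)\|_V\Big).$$

*Proof.* Let $u=S(\pi)$, with $\xi$ from (3). Let $I_h$ be nodal interpolation. Let $\Pi\varphi$ be the piecewise linear function on $\Gamma$ whose value at $x_i$ is the mean of $\varphi$ over the contact faces at $x_i$. The operator $\Pi$ is positive and stable in $H^{1/2}$, and $\|\varphi-\Pi\varphi\|_0\le Ch^s\|\varphi\|_s$ for $s=\frac12,1$.

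Discrete traces have extensions to $V_h$ bounded by their $H^{1/2}$ norm. Since $\|u\|_1\le C$, there is $v_h\in V_h$ with trace $(\Pi u_\tau,\Pi g-I_h\alpha)$ on $\Gamma$ such that $\|u-v_h\|_V$ obeys the asserted bound. Put $e=u_h-v_h$.

Let $o$ be the piecewise linear function whose value $o^i$ is the mean of $2|v^i_{h,\tau}-u_\tau|+|e^i_\tau-e_\tau|$ over the faces at $x_i$. Average the inequality $|u^i_{h,\tau}|\ge\xi\cdot u^i_{h,\tau}$ over these faces and use (3). This gives
$$\mathcal F\big(|v^i_{h,\tau}|-|u^i_{h,\tau}|\big)\le(\Pi g)^i+b^i,\qquad b:=\mathcal F\big(o-\Pi(\xi\cdot e_\tau)\big).$$
We have $\|o\|_0\le C(h+h^{1/2}\|e\|_V)$. With the inverse inequality and (3),
$$\|b\|_{1/2}\le C\big(h^{1/2}+(\vartheta+\mathcal F)\|e\|_V\big),\qquad\|b+\mathcal F\xi\cdot e_\tau\|_0\le C\big(h+h^{1/2}\|e\|_V\big).$$
Complementarity gives
$$\sum_i\lambda^ie^i_\nu=-\sum_i\lambda^i(\Pi g)^i,\qquad -\int\lambda e_\nu\le\int\lambda(\Pi g-g)\le Ch .$$
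Hence
$$a_\alpha(u_h-u,e)\le\Big(\sum_i\lambda^ib^i-\int\lambda b\Big)+\int\lambda\,(b+\mathcal F\xi\cdot e_\tau)+Ch .$$
Testing with a discrete extension of $be_3$ bounds the first bracket by $C\|u_h-u\|_V\|b\|_{1/2}$. For small $\vartheta+\mathcal F$, coercivity and Young's inequality finish the proof. ∎

**Corollary 11.** *Let $U_{ad}$ be a nonempty compact set of designs. Let $\alpha\mapsto\pi(\alpha)$ be continuous, and let $J$ be continuous on $U_{ad}\times V$. Suppose that $\pi(\alpha)$ is nondegenerate at every optimal design for $\mathcal F=0$. Then there is $\mathcal F_0>0$ such that, for each fixed $\mathcal F\le\mathcal F_0$:*

- *problem (2) has a solution, and each optimal design has a unique state;*
- *the optimal values of the problems governed by (19) tend to that of (2) as $h\to0$;*
- *every sequence of discrete optimal pairs with $h\to0$ has a subsequence converging in $\mathcal A\times V$ to a solution of (2).*

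*Proof.* All states are uniformly bounded in $V$. If $u$ is any state and $u^0$ is the frictionless state for the same data, then
$$c\|u-u^0\|_V^2\le\mathcal F\langle\lambda,|u^0_\tau|\rangle\le C\mathcal F .$$
The same holds for (19), because $|\nabla I_h|\varphi||\le C|\nabla\varphi|$ for piecewise linear $\varphi$. Frictionless discrete states converge uniformly on $U_{ad}$ (cf. [12]).

Cover the compact set of frictionless optimal designs by finitely many neighborhoods from Theorems 1 and 10. Let $\mathcal U\subset U_{ad}$ be a compact neighborhood of this set inside their union. Outside $\mathcal U$, the frictionless cost exceeds its minimum by a fixed amount. So, for small $\mathcal F$ and $h$, both minimizations may be restricted to $\mathcal U$.

On $\mathcal U$, the map $S$ is single-valued and continuous by Theorem 1. Its range is compact, so all discrete states converge to it uniformly by Theorem 10. The three assertions follow. ∎

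## Open questions

1) Is the solution of (19) itself unique near nondegenerate data, for a friction coefficient independent of $h$? Theorem 10 only shows that the diameter of the solution set tends to zero.

2) Are frictionless *optimal* designs nondegenerate for generic loads? Theorem 2 concerns a given design.

3) Can (A3) be dropped, and can contact zones reaching the edges of the body be included?

4) How large is $\mathcal F_0$ in concrete examples? The proof gives no useful numerical value.
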